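# The multi-homed VPN problem: integrality gap and approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study virtual private network design in the hose model when a client may be linked to several routers but may not relay the traffic of other clients. With one link per client, the problem is known to admit constant-factor approximations. We prove that without this restriction, on networks with $n$ nodes, the worst-case integrality gap of the multicommodity flow formulation is $2^{\Theta(\sqrt{\log n})}$. The upper bound comes from a randomized polynomial-time rounding algorithm. We also prove that, for every $\varepsilon>0$, no polynomial-time algorithm achieves ratio $2^{(\log n)^{1/2-\varepsilon}}$, unless NP has randomized quasi-polynomial-time algorithms. Both lower bounds hold even if all thresholds and all edge costs equal one and the routers form a tree. They use clients with many links. When the number of links per client is bounded by a constant, we give a constant-factor approximation.

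*Keywords:* VPN design, hose model, multi-homing, integrality gap, hardness of approximation.

## 1 Introduction

An instance of VPN design is given on a graph $G=(V\cup P,E)$ with edge costs $c_e\ge 0$. The routers $V$ induce a connected *core graph*. Each client $p\in P$ is joined to one or more routers by *access links*. In the hose model of Duffield *et al.* [1], client $p$ has thresholds $b_p^+,b_p^-\ge0$. The set $\mathcal D$ of feasible demand matrices consists of all $D\ge0$ with $\sum_qD_{pq}\le b_p^+$ and $\sum_qD_{qp}\le b_p^-$ for every $p$. Following Gupta *et al.* [2], one fixes a path for each ordered pair of distinct clients and reserves bandwidths $u_e$ that carry every $D\in\mathcal D$ along these paths. The aim is to minimize $\sum_ec_eu_e$.

In their polyhedral study of VPN trees, Diarrassouba, Liguori and Mahjoub [3] assume that every client has a single access link. This loses nothing if clients may relay traffic, since a client can then be replaced by a router with a pendant client. A customer site with several links, however, normally carries no transit traffic. We therefore require all inner nodes of a path to be routers, and we call the resulting problem the *Multi-homed VPN Problem* (MVPNP, for short).

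In this paper we show that the MVPNP is much harder than the single-homed problem, and we determine by how much. Let $n=|V|+|P|$.

- The multicommodity flow formulation of Altin *et al.* [4], with transit through clients forbidden, has worst-case integrality gap $2^{\Theta(\sqrt{\log n})}$ (Theorems 3.1 and 4.1). Equivalently, this is the largest factor that multipath routing can save.
- The best ratio of a randomized polynomial-time algorithm is $2^{(\log n)^{1/2\pm o(1)}}$, in the sense of Theorems 3.2 and 4.1, unless NP has randomized quasi-polynomial-time algorithms.
- With at most $d$ access links per client, there is a $d^{O(d)}$-approximation (Theorem 4.2).

The lower bounds hold for hop costs, as used in [3], with unit thresholds and a core graph that is a tree.

For single-homed clients, Goyal, Olver and Shepherd [5] proved that trees are optimal in the symmetric hose model, which is therefore polynomially solvable. The asymmetric model has constant-factor approximations [6,7]. For arbitrary demand polytopes, tree embeddings give ratio $O(\log n)$, an observation of Gupta reported in [8].

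With a single sender, the MVPNP contains the group Steiner tree problem. The best earlier lower bounds we know for the MVPNP are inherited from that problem: hardness $\log^{2-\varepsilon}n$ [9] and an integrality gap of roughly $\log^2n$ [10]. Group Steiner tree has polylogarithmic approximations [11,12], as does buy-at-bulk design between pairs of groups [13]. Superpolylogarithmic hardness was recently proved for directed Steiner tree and node-weighted group Steiner tree [12,14]. Our instances are undirected and have edge costs only.

We borrow several ideas. The layered tree in which every level costs the same comes from [9,10]. Our private routers simulate the demand masks studied by Bosman and Olver [15]. The branching process of Section 4 is that of Garg, Konjevod and Ravi [11]. It was made oblivious to the demand pairs in [16], where all pairs share one capacity vector. The difficulty in the hose model is that each pair has its own vector.

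Section 2 states the formulation. Section 3 proves the lower bounds, Section 4 presents the rounding algorithms, and Section 5 lists open questions.

We close with some notation. Logarithms are binary, and $[h]=\{1,\dots,h\}$. For an edge vector $y$ we write $c(y)=\sum_ec_ey(e)$. Edge sets are identified with their incidence vectors.

## 2 MVPNP formulation

Let $G^\circ$ be obtained from $G$ by splitting each client $p$ into one leaf per access link. These leaves are the *ports* of $p$, and $g_p$ denotes their set. The admissible $p$–$q$ paths are exactly the simple paths from $g_p$ to $g_q$ in $G^\circ$. Consider the problem of minimizing $c(u)$ subject to

$$f_{pq}\text{ is a unit flow from }g_p\text{ to }g_q\text{ in }G^\circ,\qquad\forall\ p\ne q, \tag{1a}$$

$$\sum_{p\neq q}D_{pq}f_{pq}(e)\le u_e,\qquad\forall\ e\in E,\ D\in\mathcal D. \tag{1b}$$

Here $f_{pq}(e)$ counts the flow on $e$ in both directions. We denote the optimal value by $\mathrm{LP}$. Requiring each flow to be a single path gives the MVPNP, whose value is $\mathrm{OPT}$.

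The following standard dualization, used in [4], divides the cost among the clients.

**Lemma 2.1** *For fixed flows, the least value of $c(u)$ under (1b) equals the minimum of*

$$\sum_{p\in P}\big(b_p^+c(y_p^+)+b_p^-c(y_p^-)\big)$$

*over nonnegative edge vectors with $f_{pq}\le y_p^++y_q^-$ for all $p\ne q$. If the flows are paths, the minimum is attained by edge sets.*

**Proof.** For each edge, maximizing the left side of (1b) is a transportation problem. Its dual has variables $y_p^\pm(e)$ and a totally unimodular constraint matrix. ∎

## 3 Integrality gap and hardness

Call an instance *plain* if all thresholds and all edge costs equal one and its core graph is a tree.

**Theorem 3.1** *For every sufficiently large $n$, some plain instance with at most $n$ nodes has $\mathrm{OPT}/\mathrm{LP}\ge2^{\Omega(\sqrt{\log n})}$.*

**Theorem 3.2** *The following hold for randomized polynomial-time algorithms on plain instances.*

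*(i) For fixed $0<\varepsilon<1/2$, none has ratio $2^{(\log n)^{1/2-\varepsilon}}$, unless NP has randomized quasi-polynomial-time algorithms.*

*(ii) Suppose that, for some $\delta>0$, 3-SAT on formulas of length $L$ has no randomized algorithm running in time $2^{O(L^\delta)}$. Then, for some $\delta'>0$, none has ratio $2^{\delta'\sqrt{\log n/\log\log n}}$.*

Both theorems come from one construction, applied to two different gadgets. Throughout this section $m\ge10$ is an integer, and

$$\gamma=2^m,\qquad k=3m,\qquad h=4k,\qquad \beta=\gamma^{24}.$$

The idea is as follows. A path from a sender to a receiver descends a tree of depth $h$. Each sender constrains the path on its own set of $k$ levels. In a cheap single-path routing, the leaves bought by a receiver must branch widely on all those levels. A receiver can afford wide branching on only $2k$ levels above any one leaf, and few $k$-subsets of $[4k]$ fit inside a given $2k$-subset.

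### 3.1 Gadgets

A *gadget* consists of the following data:

- finite sets $X$ of *questions*, $A$ of *answers*, $\Theta$ of *tags* and $\Phi$ of *probes*;
- for each probe $\varphi$, a *window* $W(\varphi)\subseteq X$, all windows having the same size $\Delta$;
- a *score* $\mathrm{sc}(\varphi,x,a)\in[0,1]$ for all $x\in W(\varphi)$ and $a\in A$;
- a random *table* $\lambda:X\times A\to\Theta$.

The *wide view* from $\varphi$ is the restriction of $\lambda$ to $W(\varphi)\times A$. The *narrow view* is its further restriction to the pairs of score one. The *row* of $x$ is $\lambda(x,\cdot)$.

Draw $\varphi$ uniformly, and then draw $x,x'$ independently and uniformly from $W(\varphi)$, all independently of $\lambda$. We require three properties.

**(G1)** The question $x$ is uniform on $X$. The wide view, the narrow view and the row are each uniformly distributed, over a number of values that does not depend on $\varphi$ or $x$.

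**(G2)** For each answer $a$, we have $\mathbb E[\mathrm{sc}(\varphi,x,a)\mid x]\le \exp(1/k)/\beta$.

**(G3)** Given $\varphi$, $x$ and the narrow view, the entry $\lambda(x,a)$ takes any given value with probability at most $\max\{\mathrm{sc}(\varphi,x,a)^2,\gamma^{-2}\}$. Under the same conditioning, the row of $x$ takes any given value with probability at most $\beta^{-2}$.

The *size* $N$ of the gadget is the largest of $|X|,|A|,|\Theta|,|\Phi|$ and the three numbers in (G1). By (G3), $N\ge\beta^2$.

A *list system* assigns to each question $x$ a set $H(x)$ of at most $\gamma^3\beta$ pairs $(w,a)$. Here $a$ is an answer and $w$ is an arbitrary *name*, and each name occurs in at most $\sqrt\beta$ pairs of $H(x)$. Given $\varphi$, the question $x$ *hits* $w$ if some $(w,a)\in H(x)$ has $\mathrm{sc}(\varphi,x,a)\ge1/\gamma$.

The gadget is *sound* if every list system satisfies

$$\mathbb E\big[\text{number of names hit by both }x\text{ and }x'\big]\le\gamma^{-3}. \tag{2}$$

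### 3.2 The network of a gadget

Consider the following experiment. Choose a uniform $k$-subset $I\subseteq[h]$. Independently for each $i\in[h]$, draw a probe $\varphi_i$, a question $x_i\in W(\varphi_i)$ and a table $\lambda_i$. The outcome defines two objects:

- the *sender* $s$, consisting of $I$, all the probes, the narrow view of $\lambda_i$ from $\varphi_i$ for $i\in I$, and the wide view for $i\notin I$;
- the *receiver* $r$, consisting of all the questions $x_i$ and all the rows $\lambda_i(x_i,\cdot)$.

Let $S$ and $R$ be the sets of possible senders and receivers, and put $K=|S||R|$. By (G1), $s$ is uniform on $S$ and $r$ is uniform on $R$. A pair $(s,r)$ is *critical* if it occurs with positive probability.

The network has unit thresholds and is built in three steps.

1. Take a rooted tree of routers of depth $h$. Its nodes at depth $i$ are the sequences in $(X\times A\times\Theta)^i$, ordered by extension. An edge entering depth $i$ costs $\Delta^{-i}$.

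2. For each sender, create $|R|$ clients, its *copies*, linked to the root at cost zero. For each receiver, create $2\gamma\Delta^h|S|$ copies. Link each of them to all leaves
$$\big((x_i,a_i,\lambda_i(x_i,a_i))\big)_{i\in[h]},\qquad (a_1,\dots,a_h)\in A^h.$$
Each such *leaf link* costs $\eta=1/(2\gamma\beta^k\Delta^h)$.

3. For any two clients that are not copies of a critical pair, add a private router. Link it to both clients at cost zero, and to the root at cost $2\gamma$.

The core graph is a tree, and the network has $N^{O(h)}$ nodes.

A *plan* for a sender $s$ is a sequence of maps $\alpha_i:W(\varphi_i)\to A$ such that $\mathrm{sc}(\varphi_i,x,\alpha_i(x))=1$ for all $i\in I$ and $x\in W(\varphi_i)$. A plan defines the subtree with nodes

$$\big((x_j,\alpha_j(x_j),\lambda_j(x_j,\alpha_j(x_j)))\big)_{j\le i},\qquad x_j\in W(\varphi_j),\quad 0\le i\le h.$$

All tags appearing here belong to the views of $s$, so the subtree is well defined. It has $\Delta^i$ edges entering depth $i$, and hence costs $h$. For each critical pair $(s,r)$, it reaches exactly one leaf link of each copy of $r$.

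**Lemma 3.3** *Suppose that each sender has a random plan, and that each receiver $r$ has weights $y_r\ge0$ on its leaf links with sum at most $\beta^k$. Suppose also that, for each critical pair $(s,r)$, the plan of $s$ reaches each link $e$ of $r$ with probability at most $y_r(e)$. Then $\mathrm{LP}\le2K(h+1)$. If the plans are deterministic, then $\mathrm{OPT}\le2K(h+1)$.*

**Proof.** Route critical pairs along the plans in both directions, splitting the flow according to the probabilities. Route all other pairs through their private routers.

Apply Lemma 2.1 with $y^+=y^-$. A sender copy takes the average of its subtrees, a receiver copy takes $y_r$, and all clients take all edges of cost zero. The resulting cost is at most $2K(h+2\gamma\Delta^h\eta\beta^k)=2K(h+1)$. ∎

### 3.3 Sound gadgets force expensive routings

**Lemma 3.4** *If the gadget is sound, then $\mathrm{OPT}>K\gamma/2$.*

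**Proof.** Suppose that a single-path routing costs at most $K\gamma/2$, and take the edge sets given by Lemma 2.1. Let $Y_s$ be the cheapest set $y^+$ among the copies of $s$, and let $Y_r$ be the cheapest set $y^-$ among the copies of $r$. We identify $s$ and $r$ with the copies so chosen. In the experiment,

$$\mathbb E\big[c(Y_s)+2\gamma\Delta^hc(Y_r)\big]\le\gamma/2.$$

Thus, with probability at least $1/2$, both

$$c(Y_s)\le\gamma\qquad\text{and}\qquad c(Y_r)\le\Delta^{-h}/2=\gamma\beta^k\eta. \tag{3}$$

Replace every set that violates its bound in (3) by the empty set. With probability at least $1/2$, the $s$–$r$ path still lies in $Y_s\cup Y_r$. In that event it uses no edge of cost $2\gamma$, so it descends from the root to a leaf and ends with a leaf link. All its tree edges lie in $Y_s$, because $Y_r$ cannot afford any.

*Step 1: two unlikely events.* The set $Y_s$ contains at most $\gamma/\eta$ leaf links. Given $s$, each receiver has probability at most $\Delta^{-h}\beta^{-2k}$, by (G3). So $Y_s$ contains a leaf link of $r$ with probability at most $2\gamma^2\beta^{-k}\le1/\gamma$.

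Call $a\in A^h$, or a leaf carrying $a$, *accepted* if

$$\prod_{i\in I}\mathrm{sc}(\varphi_i,x_i,a_i)\ge1/\gamma.$$

The set $Y_s$ contains at most $\gamma\Delta^h$ tree edges entering leaves. Given $s$, a leaf can be linked to $r$ only if its questions lie in the windows. If such a leaf is not accepted, (G3) shows that it is linked to $r$ with probability at most $\Delta^{-h}\gamma^{-2}$. So $Y_s$ enters a non-accepted leaf of $r$ with probability at most $1/\gamma$.

*Step 2: fixing the tables.* Fix $\lambda_1,\dots,\lambda_h$. This does not change the distribution of $I$, the probes and $\mathbf x=(x_1,\dots,x_h)$. Now $r$ is a function of $\mathbf x$, and $s$ is a function of $I$ and the probes.

Let $B(\mathbf x)$ be the set of $a\in A^h$ whose leaf link to $r$ lies in $Y_r$. By (3),

$$|B(\mathbf x)|\le\gamma\beta^k.$$

Let $L_i$ be the set of prefixes $(a_1,\dots,a_i)$ such that $Y_s$ contains the edge entering $((x_j,a_j,\lambda_j(x_j,a_j)))_{j\le i}$. Let $L_0$ contain only the empty prefix. The set $L_i$ depends only on $s$ and $x_1,\dots,x_i$. Since $Y_s$ has at most $\gamma\Delta^i$ edges entering depth $i$,

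$$\mathbb E\big[\,|L_i|\ \big|\ s\big]\le\gamma. \tag{4}$$

Call $a\in B(\mathbf x)$ *winning* if it is accepted and $(a_1,\dots,a_i)\in L_i$ for every $i$. We show that, for all tables,

$$\Pr[\text{some }a\text{ is winning}]\le(4h+3)/\gamma. \tag{5}$$

Together with Step 1, this gives $1/2\le(4h+5)/\gamma$, which is false for $m\ge10$.

For a prefix $w$, let $n_{\mathbf x}(w)$ be the number of members of $B(\mathbf x)$ that start with $w$. Level $i$ is *heavy* for $a\in B(\mathbf x)$ if

$$n_{\mathbf x}(a_1,\dots,a_i)>\beta^{-1/2}\,n_{\mathbf x}(a_1,\dots,a_{i-1}),$$

and *light* otherwise. If $a$ has $\ell$ light levels, then $1\le\gamma\beta^{k-\ell/2}$. Since $\gamma<\sqrt\beta$, it follows that $\ell\le2k$.

*Step 3: all levels of $I$ are light.* Fix $\mathbf x$ and $a\in B(\mathbf x)$. The set $I$ is independent of $\mathbf x$. It therefore consists of light levels with probability at most

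$$\binom{2k}{k}\Big/\binom{4k}{k}\le2^{-k}=\gamma^{-3}.$$

Given $I$ and $\mathbf x$, the probes are independent. By (G2) and Markov's inequality, $a$ is accepted with probability at most $3\gamma\beta^{-k}$. Summing over $B(\mathbf x)$, this case contributes at most $3/\gamma$ to (5).

*Step 4: some level of $I$ is heavy.* Fix $I$ and $i\in I$, and write $\omega=((\varphi_j,x_j))_{j\ne i}$. Let $H_\omega(x_i)$ be the set of pairs $(w,a_i)$, with $w=(a_1,\dots,a_{i-1})$, that arise from some $a\in B(\mathbf x)$ for which level $i$ is heavy and

$$\prod_{j\in I\setminus\{i\}}\mathrm{sc}(\varphi_j,x_j,a_j)\ge1/\gamma.$$

This set does not depend on $\varphi_i$. By the definition of a heavy level, each $w$ occurs in at most $\sqrt\beta$ of its pairs. By (G2) and Markov's inequality,

$$\mathbb E|H_\omega(x_i)|\le\gamma\beta^k\cdot3\gamma\beta^{1-k}=3\gamma^2\beta.$$

Replace $H_\omega(x_i)$ by the empty set whenever it has more than $\gamma^3\beta$ pairs. This affects an event of probability at most $3/\gamma$, and it makes every $H_\omega$ a list system.

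Outside that event, a winning $a$ that is heavy at level $i$ yields a name $w\in L_{i-1}$ that is hit by $x_i$. Let $\rho(w)$ be the probability that $x_i$ hits $w$, given $\omega$ and $\varphi_i$. These data determine $L_{i-1}$. By the Cauchy–Schwarz inequality, (4) and (2), the probability of such a hit is at most

$$\mathbb E\sum_{w\in L_{i-1}}\rho(w)\le\big(\mathbb E|L_{i-1}|\big)^{1/2}\Big(\mathbb E\sum_w\rho(w)^2\Big)^{1/2}\le(\gamma\cdot\gamma^{-3})^{1/2}=1/\gamma.$$

Each level therefore contributes at most $4/\gamma$, which proves (5). ∎

**Passing to unit costs.** Put $M=|E||P|/\eta$. Replace each edge $e$ by a path of $Mc_e+1$ unit edges whose inner nodes are routers. The new instance is plain and still has $N^{O(h)}$ nodes.

Routings of the two instances correspond to each other, and no edge needs bandwidth above $|P|$. The bounds of Lemmas 3.3 and 3.4 thus become $MK(2h+3)$ and $MK\gamma/2$. Their ratio is

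$$\gamma/(4h+6)=2^{\Omega(m)}. \tag{6}$$

### 3.4 The affine gadget

**Proof of Theorem 3.1.** Let $\mathbb F$ be the field with $\beta$ elements. Put $X=A=\mathbb F$ and $\Theta=\mathbb F^2$. The probes are all affine maps $\varphi:\mathbb F\to\mathbb F$, each with window $\mathbb F$. The score is one if $a=\varphi(x)$, and zero otherwise. The table is a uniformly random affine map $\mathbb F^2\to\mathbb F^2$.

Properties (G1) and (G2) are immediate. For (G3), write

$$\lambda(x,a)=\lambda(x,\varphi(x))+(a-\varphi(x))\,\xi.$$

The vector $\xi$ is uniform in $\mathbb F^2$ and independent of the narrow view. Hence entries of score zero are uniform, and the row determines $\xi$.

We next check soundness. There are at most $\gamma^3\beta^{3/2}$ ways to choose members of $H(x)$ and $H(x')$ with the same name. If $x\ne x'$, both have score one with probability $\beta^{-2}$. The case $x=x'$ has probability $1/\beta$, and it gives at most $\gamma^3$ hits in expectation. So the left side of (2) is at most

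$$\gamma^3\beta^{-1/2}+\gamma^3\beta^{-1}\le\gamma^{-3}.$$

Finally we construct plans. For $i\in I$, let $\alpha_i=\varphi_i$. For $i\notin I$, let $\alpha_i$ be constant, with the constants independent and uniform in $\mathbb F$. A receiver has $\beta^h$ leaf links, and each is reached with probability at most $\beta^{k-h}$. Lemma 3.3 applies with $y_r\equiv\beta^{k-h}$.

By Lemma 3.4 and (6), the gap is $2^{\Omega(m)}$. Since $N=\beta^{O(1)}$, the instance has $2^{O(m^2)}$ nodes. ∎

### 3.5 The projection gadget

A *projection game* consists of a bipartite graph with sides $X_0$ and $U_0$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{xv}:\Sigma\to\Sigma'$ for each edge $xv$. Labels $\sigma$ for $x$ and $\sigma'$ for $v$ satisfy the edge if $\pi_{xv}(\sigma)=\sigma'$. In the $j$-fold repetition, $j$ edges are drawn independently and uniformly. Each of two players sees the endpoints on one side and labels them, and they win if all $j$ edges are satisfied.

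We use the following known result. It is obtained by taking a constant power of the regular clause–variable game of Feige [17] and applying the parallel repetition theorem of Raz [18].

**Theorem 3.5** ([17,18]) *A 3-CNF formula can be transformed in polynomial time into a projection game that is regular on each side, has degrees and alphabets of constant size, and has the following properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, for every $j\ge1$, the $j$-fold repetition is won with probability at most $2^{-32j}$.*

**Proof of Theorem 3.2.** Put $t=24m$, so that $\beta=2^t$, and put $Q=(kt)^2$. Let

$$X=X_0^t,\qquad A=(\Sigma\times\{0,1\})^t,\qquad\Theta=[Q]^t.$$

In the description of the gadget, the index $j\in[t]$ refers to a coordinate.

A probe consists of vertices $v_1,\dots,v_t\in U_0$ and functions $\psi_1,\dots,\psi_t:\Sigma'\to\{0,1\}$. Its window is the set of $x$ such that $x_j$ is adjacent to $v_j$ for every $j$. An answer $a=((\sigma_j,z_j))_j$ *errs* at $j$ if $z_j\ne\psi_j(\pi_{x_jv_j}(\sigma_j))$. An answer with $\ell$ errors has score $(kt)^{-\ell}$. The table is

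$$\lambda(x,a)=\big(\mu_j(x_j,\sigma_j,z_j)\big)_{j\in[t]},$$

where all entries of all the $\mu_j$ are independent and uniform in $[Q]$.

Regularity gives (G1). Errors occur independently with probability $1/2$, so the expected score is $\big((1+1/(kt))/2\big)^t$. This gives (G2). An answer with $\ell$ errors involves $\ell$ entries outside the narrow view, and a row involves at least $t$ such entries. Since $Q^{-\ell}$ is the squared score and $Q^{-t}\le\beta^{-2}$, property (G3) holds.

*Satisfiable formulas.* Fix a labeling that satisfies all edges, and identify $\{0,1\}^t$ with $\mathbb F$. Let $\mathcal C\subseteq\mathbb F^h$ be the Reed–Solomon code formed by evaluating the polynomials of degree less than $k$ at $h$ distinct points. It has $\beta^k$ words, and any values on $k$ positions extend to a word.

A receiver puts weight one on the $\beta^k$ leaf links whose labels follow the fixed labeling and whose bits form a word of $\mathcal C$.

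Consider a sender and a level $i\in I$. Applying the functions of the probe $\varphi_i$ to the labels of its vertices gives an element of $\mathbb F$. Extend these $k$ elements to a word of $\mathcal C$. At each level $i\in[h]$, the plan answers a question with its labels and with the $i$-th symbol of this word. It makes no error on the levels of $I$, and it always reaches a link of weight one. The plan is deterministic, so Lemma 3.3 gives $\mathrm{OPT}\le2K(h+1)$.

*Unsatisfiable formulas.* We prove that the gadget is sound. Consider $(w,a)\in H(x)$ and $(w,a')\in H(x')$. Say that they *collide* at $j$ if $\pi_{x_jv_j}(\sigma_j)=\pi_{x'_jv_j}(\sigma'_j)$.

Suppose they collide at fewer than $t/8$ coordinates, and average over the functions $\psi_j$. At every other coordinate the two errors are independent. So the product of the two scores has expectation at most

$$\Big(\frac{1+1/(kt)}2\Big)^{2t-t/8}\le2\beta^{-15/8}.$$

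Both scores are therefore at least $1/\gamma$ with probability at most $2\gamma^2\beta^{-15/8}$. There are at most $\gamma^3\beta^{3/2}$ pairs with a common name. These pairs thus contribute at most $2\gamma^5\beta^{-3/8}=2\gamma^{-4}$ to (2).

For the remaining pairs, number the members of each list. Fix one position in $H(x)$, one position in $H(x')$, and a set $J$ of $t/8$ coordinates. These choices give a strategy for the $|J|$-fold game.

The players draw the coordinates outside $J$ with shared randomness. The first player uses the labels at the first position of $H(x)$. The second player knows $v$, draws $x'$, and projects the labels at the second position of $H(x')$. If a position is empty, the player answers arbitrarily.

A collision on all of $J$ wins this game, and so has probability at most $2^{-4t}=\beta^{-4}$. Summing over positions and sets $J$, the remaining pairs contribute at most $\gamma^6\beta^2\cdot\beta\cdot\beta^{-4}=\gamma^{-18}$. This proves (2), and Lemma 3.4 gives $\mathrm{OPT}>K\gamma/2$.

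*Parameters.* Let the formula have length $L$. A view or a row is described by $O(t)$ entries of the $\mu_j$, so $N\le(Lm)^{O(m)}$. A pair is critical exactly when the questions lie in the windows and the rows agree with the views. Hence the plain instance has size, and construction time, at most

$$2^{O(m^2\log(Lm))}.$$

By (6), the two cases differ by a factor $2^{\Omega(m)}$.

For (i), take $m=\lceil(\log L)^{1/\varepsilon}\rceil$. The size is quasi-polynomial in $L$. Moreover $\log n=O(m^{2+\varepsilon})$, so $(\log n)^{1/2-\varepsilon}=o(m)$.

For (ii), take $m=\lceil L^{\delta/3}\rceil$. Then $\log n=o(L^\delta)$ and $\log n/\log\log n=O_\delta(m^2)$.

In both cases, with $\delta'$ small enough in (ii), the approximation algorithm would decide satisfiability within the excluded time. ∎

## 4 Rounding algorithms

### 4.1 Any number of access links

**Theorem 4.1** *A randomized algorithm with polynomial expected running time finds a single-path routing of expected cost at most $2^{O(\sqrt{\log n})}\,\mathrm{LP}$. This remains true if $\mathcal D$ is any rational polytope of nonnegative matrices over which linear functions can be optimized in polynomial time.*

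**Proof.** Solve (1a)–(1b) by the ellipsoid method, and decompose the flows into paths. Contract the edges of cost zero in $G^\circ$. Discard the pairs whose port sets now meet, since they are routed for free. Scale the costs so that all distances exceed one. Let $\nu\le n^2$ be the number of vertices, and put

$$h=\max\{2,\lceil\sqrt{\log\nu}\rceil\},\qquad\kappa=2^h.$$

Note that $\kappa^h\ge\nu$.

*Step 1: passing to a tree.* Fakcharoenphol, Rao and Talwar [19] sample, in polynomial time, nested partitions $\mathcal P_0,\mathcal P_1,\dots$ of the vertices with the following properties. The partitions run from singletons to a single part, and the parts of $\mathcal P_i$ have diameter at most $2^i$. If $i(v,w)$ is the first index at which $v$ and $w$ share a part, then $\mathbb E\,2^{i(v,w)}=O(\log\nu)\,\mathrm{dist}(v,w)$.

Form a tree $T$ whose nodes at level $j\ge0$ are the parts of $\mathcal P_{jh}$. Add copies of the singletons at levels $-1,\dots,-h$, and identify the last copies with the vertices. An edge *of level $j$* joins levels $j-1$ and $j$, and costs $\kappa^j$. Each level has at most $\nu$ edges, and distances are stretched by $O(\kappa\log\nu)$ in expectation.

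Replace each flow path by the path of $T$ with the same ends. Add the bandwidth of each edge $vw$ to all edges of the $v$–$w$ path in $T$. We obtain flows $\hat f$ and bandwidths $\hat u$ that satisfy (1b) on $T$. Their cost $C$ has expectation $O(\kappa\log\nu)\,\mathrm{LP}$.

For a set $\Gamma$ of client pairs, let

$$\mathrm{cap}(\Gamma)=\max_{D\in\mathcal D}\sum_{(p,q)\in\Gamma}D_{pq}.$$

To *buy* an edge of $T$ for $\Gamma$ means to pay its cost times $\mathrm{cap}(\Gamma)$. It suffices to connect the ports of every pair by edges bought for that pair. Indeed, choose a representative vertex in each part, and map each tree edge to a shortest path between the representatives of its ends. This does not increase costs. Each pair then takes a simple path inside its image, and the bandwidth paid for suffices because $\mathrm{cap}$ is monotone and subadditive.

*Step 2: the low levels.* The *top* of a flow path is its highest node, which has level at least one. For a pair, let $J$ be the largest level such that its paths with top at level $J$ or above carry at least $1/2$. Let $\Gamma_J$ be the set of pairs with a given value of $J$.

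Each of these paths has two edges of level $J$. Hence $\mathrm{cap}(\Gamma_J)$ is at most the sum of $\hat u$ over level $J$. Buy all edges of level at most $J-h$ for $\Gamma_J$. The costs of these edges sum to at most $2\nu\kappa^{J-h}\le2\kappa^J$. Over all $J$ we therefore pay at most $2C$.

*Step 3: patterns.* Consider a pair $(p,q)\in\Gamma_J$ that is not yet connected. None of its paths has its top at level $J-h$ or below, while the paths with top at level at most $J$ carry more than $1/2$. So, for some $j$ with $J-h<j\le J$, the paths with top at level $j$ carry at least $1/(2h)$. Keep only these paths.

Each kept path has a *$p$-branch* $v_0,v_1,\dots,v_h$, where $v_0$ is the top and $v_i$ is the node of level $j-i$ on the side of $p$. Its *$q$-branch* is defined in the same way. The edges below these two branches are already bought.

The *$p$-load* of a node is the flow of the kept paths whose $p$-branch contains it, and the *$q$-load* is defined likewise. Loads do not increase down a branch. Without updating the loads, discard each path for which one of the two branches ends with load below $1/(8h\nu)$. At least $1/(4h)$ units of flow remain.

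Round the loads along a remaining branch up to powers of $\kappa$. Since $8h\nu\le\kappa^{2h}$, this gives a *profile*

$$\theta_0\ge\theta_1\ge\dots\ge\theta_h,\qquad\theta_i\in\{1,\kappa^{-1},\dots,\kappa^{-2h}\}.$$

There are $\binom{3h+1}{h+1}\le2^{3h+1}$ profiles. A *pattern* is a pair of profiles with the same $\theta_0$, and every remaining path has one. Thus the paths of some single pattern carry a flow of value

$$F\ge\frac1{4h\cdot2^{6h+2}}\ge2^{-9h}.$$

*Step 4: trials.* A *trial* for a level $j$ and a pattern proceeds as follows. Select each node of level $j$ independently with probability $\theta_0$. Below each selected node, run two independent branching processes for $h$ generations, one for each profile. In a process with profile $\theta$, each child in generation $i$ of a selected node is selected independently with probability $\theta_i/\theta_{i-1}$. When a child is selected, its parent edge $e$ is bought for all pairs with $\hat f_{pq}(e)\ge\theta_i/\kappa$.

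By (1b), this set of pairs has capacity at most $\kappa\hat u_e/\theta_i$. The purchase has probability $\theta_i$. Each edge is involved for at most $h$ values of $j$. Hence one trial for every level and every pattern costs at most $2\kappa h\,2^{6h+2}C$ in expectation.

*Step 5: success probability.* Take the pair, the level and the pattern found in Step 3, and consider only the paths with this pattern. Let $F_v$ be the flow on those with top $v$. If $F_v>0$, then $v$ has load above $\theta_0/\kappa$. There are thus at most $\kappa/\theta_0$ such nodes.

Condition on $v$ being selected. Let $Z$ be $\theta_0/\theta_h$ times the flow on the paths with top $v$ whose $p$-branch is entirely selected by the first process. Then $\mathbb EZ=F_v$. Two branches that agree exactly up to generation $i$ are both selected with probability $\theta_h^2/(\theta_0\theta_i)$. The paths through a given node of generation $i$ carry at most $\theta_i$. Therefore

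$$\mathbb EZ^2\le(h+1)\theta_0F_v,\qquad\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{F_v}{(h+1)\theta_0}.$$

The same bound holds, independently, for the $q$-branches. Every edge of such a selected branch is bought for $(p,q)$, since an edge entering generation $i$ carries flow at least $\theta_i/\kappa$. So the pair is connected through $v$ with probability at least $F_v^2/((h+1)^2\theta_0)$.

These events are independent for different $v$. By the Cauchy–Schwarz inequality, their probabilities sum to at least

$$\frac{F^2}{(h+1)^2\kappa}\ge2^{-21h}.$$

Run $\lceil2^{21h}\ln(2n^2)\rceil$ trials for every level and every pattern. Then all pairs are connected with probability at least $1/2$. Restarting the trials after a failure at most doubles the expected cost of the output. This cost is $2^{O(h)}(\log n)\,C$, and the theorem follows. ∎

### 4.2 Few access links

The receivers of Section 3 have many access links. The next theorem shows that an unbounded number of links is necessary for an unbounded gap.

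**Theorem 4.2** *In the hose model, if each client has at most $d\ge2$ access links, a routing of cost $d^{O(d)}\,\mathrm{LP}$ can be found in polynomial time.*

We need a filtering step of the kind used in [2].

**Lemma 4.3** *Let $a$ be a vertex and $z\ge0$ an edge vector. Suppose that, for each $j$, the capacities $z+y_j$ support a unit flow from $a$ to a vertex $v_j$, where $y_j\ge0$ and $c(y_j)\le\ell_j$. Then one can find a tree containing $a$, of cost at most $4c(z)$, that is within distance $4\ell_j$ of each $v_j$.*

**Proof.** Scan the indices by nondecreasing $\ell_j$. Keep $v_j$ if it is farther than $4\ell_j$ from $a$ and from all vertices kept earlier. Take a minimum spanning tree on $a$ and the kept vertices in the shortest-path metric, and let $\mu$ be its cost. Rooting it at $a$ shows that $\mu\ge4\sum_{\text{kept}}\ell_j$.

The vector $z+\sum_{\text{kept}}y_j$ is feasible for the undirected cut relaxation of the Steiner tree problem on these vertices. By Goemans and Bertsimas [20], $\mu$ is at most twice the value of that relaxation. Hence $\mu\le2c(z)+\mu/2$. ∎

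**Proof of Theorem 4.2.** Assume $\mathrm{LP}>0$, since otherwise shortest paths are optimal. Treat each client as a sender and a receiver, and drop those with threshold zero. Take the vectors of Lemma 2.1 for an optimal fractional solution, and multiply them by $d^2$.

Every sender $s$ and receiver $r$ then have a *designated* pair of ports between which $y_s+y_r$ supports a unit flow. If they come from the same client, the two ports are taken equal. Choose powers of two $\ell_t\ge c(y_t)$ with $\sum_tb_t\ell_t=O(d^2)\,\mathrm{LP}$, where $t$ ranges over all senders and receivers. We serve the pairs with $\ell_r\le\ell_s$. The others are served symmetrically.

For each scale $\ell$, start the following recursion with $S'=\{s:\ell_s=\ell\}$ and $R'=\{r:\ell_r\le\ell\}$. Stop if either set is empty. Otherwise pick $s_0\in S'$. For each port $a$ of $s_0$, let $R_a$ consist of the receivers $r\in R'$ whose designated pair with $s_0$ has the form $(a,v_r)$. Then do the following for each $a$.

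1. Use Lemma 4.3 to build a tree $T$ *of scale $\ell$*, with cost at most $4\ell$, that is within distance $4\ell_r$ of $v_r$ for all $r\in R_a$. Say that these ports are *attached* to $T$.
2. Let every sender of $S'$ with a port within distance $6\ell$ of $T$ *join* $T$.
3. Recurse on $R_a$ and the senders of $S'$ that did not join $T$.

Designated ports are within distance $2\ell$ of each other. So a sender that did not join $T$ cannot have $v_r$ in its designated pair with $r$. Nested calls therefore use different ports of $r$, and the depth is at most $d$.

Consequently each scale has at most $\tau=2d^d$ trees. For every pair to be served, some tree is joined by the sender and has a port of the receiver attached. The recursion takes polynomial time because the sets $R_a$ partition $R'$.

For each of its attached ports, a receiver buys a shortest path to a tree of smallest scale among those to which the port is attached. This costs at most $4d\ell_r$.

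For a tree $T$ of scale $\ell$, let $\bar T$ consist of all trees $T'$ of scale $\ell'\le\ell$ with $\mathrm{dist}(T,T')\le8\ell'$, together with shortest paths from them to $T$. Summing over scales gives $c(\bar T)\le24\tau\ell$. For each tree $T$ that it joins, a sender buys $\bar T$ and a shortest path from its ports to $T$. This costs $O(\tau^2)\ell_s$.

Suppose that $s$ joins $T$, and that a port of $r$ is attached to $T$ and has bought its path to $T'$, of scale $\ell'$. Then $\mathrm{dist}(T,T')\le8\ell_r\le8\ell'$, so $T'\subseteq\bar T$. The edges bought by $s$ and $r$ thus connect their ports. Lemma 2.1 gives the cost bound. ∎

## 5 Conclusion

Single-homing is a real restriction once clients cannot relay traffic. Without it, the flow formulation has worst-case integrality gap $2^{\Theta(\sqrt{\log n})}$. Under the assumption of Theorem 3.2(i), no polynomial-time algorithm improves the exponent $1/2$, even for unit thresholds on a tree of routers.

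Two questions remain open. The exponents in Theorems 3.2(ii) and 4.1 differ by a factor $\sqrt{\log\log n}$. We also do not know the right dependence on $d$ in Theorem 4.2, and in particular the best ratio for dual-homed clients.
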